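\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\s}{\mathbf s}
\newcommand{\osc}{\operatorname{osc}}

\title{Hardness of tensor network optimization at constant congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that bounded congestion, which makes a tensor network easy to contract, does not make it easy to optimize.
Our network is the two-leg ladder, with one fixed (large) bond dimension $D$ and unrestricted complex entries.
Our Hamiltonians are sums of commuting projectors of fixed (large) range, each with a unique and explicitly known ground state.
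On a ladder of length $n$, it is NP-hard to tell whether the ground state has bond dimension $D$ or every state of bond dimension $D$ has energy at least $n^{1-\delta}$, for any fixed $\delta>0$.
For periodic families, it is undecidable whether some member has a ground state of bond dimension $D$.
Finally, some of these ground states have bond dimension $D$, and yet approximating them at that bond dimension by rational tensors, to a certain constant accuracy, takes $2^{\Omega(n)}$ bits.
Unless $\mathrm P=\mathrm{NP}$, this gives a negative answer to O'Gorman's question of whether the optimization of tree tensor networks generalizes in the way that their contraction does.
\end{abstract}

\section{Introduction}

Tensor networks serve as variational ansatzes throughout many-body physics.
Using one involves two computations.
The first is contraction, which evaluates the energy of given tensors.
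The second is optimization, which searches for the tensors of least energy.

Contraction is easy whenever the network is close to a tree.
Markov and Shi~\cite{MS} bounded its cost in terms of treewidth, and O'Gorman~\cite{OG} accounted for its time and space through the vertex and edge congestions of a contraction tree.
Optimization is easy on a path.
For a nearest-neighbor Hamiltonian and a fixed bond dimension, dynamic programming finds the best matrix product state to inverse-polynomial accuracy in polynomial time~\cite{SC,AAI}.
O'Gorman notes that tree tensor networks of bounded bond dimension are likewise easy to optimize, and closes by asking whether this has a parameterized generalization like the one for contraction~\cite[Section~7]{OG}.

One would expect so.
At bounded congestion, each part of the network influences the energy only through a few matrices of constant size.
Moreover, the familiar hardness results for energy minimization let some parameter grow.
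Those for matrix product states use a bond dimension that grows with the system~\cite{Eisert,SCV}, and those inherited from spin glasses use graphs of growing treewidth~\cite{Barahona}.

We show that the generalization fails on the $2\times n$ ladder, which has treewidth two and can be contracted without cutting more than three wires at a time.
It fails even for Hamiltonians that are trivial to solve.
Call a Hamiltonian on the ladder \emph{simple} if it is a sum of commuting local projectors with a unique state of energy zero (Definition~\ref{def:simple}).
Call a state a \emph{ladder state} of bond dimension $D$ if it is given by a tensor network on the ladder in which every wire has dimension $D$.
Our main results are the following three theorems.
The bond dimension $D$, the physical dimension, the range of the Hamiltonians, and $\gamma>0$ are absolute constants.

\begin{theorem}\label{thm:np}
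For every fixed $\delta>0$, given a simple Hamiltonian on the $2\times n$ ladder with ground state $\psi$, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item $\psi$ is a ladder state of bond dimension $D$.
\item Every ladder state of bond dimension $D$ has energy at least $n^{1-\delta}$ and fidelity at most $\exp(-n^{1-\delta})$ with $\psi$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:undecidable}
Consider families $H_1,H_2,\ldots$ of simple Hamiltonians in which $H_m$ consists of $m$ copies of one unit cell between two fixed end pieces.
Given the cell and the end pieces, it is undecidable which of the following cases holds, even with the promise that one does.
\begin{enumerate}
\item For some $m$, the ground state of $H_m$ is a ladder state of bond dimension $D$.
\item For every $m$, every ladder state of bond dimension $D$ has energy at least $\gamma$.
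\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:bits}
For infinitely many $n$, there is a simple Hamiltonian on the $2\times n$ ladder with the following properties.
Its ground state is a ladder state of bond dimension $D$.
Every network of bond dimension $D$ on the ladder with entries in $\mathbb Q(\mathrm i)$ and energy less than $\gamma$ has an entry that takes $2^{\Omega(n)}$ bits to write as a fraction.
\end{theorem}

All three theorems come from one difference between trees and ladders.
On a tree, a single wire disconnects the network, and any invertible map on that wire can be absorbed into its endpoints.
This is what allows the tensors to be made isometric and then rounded.
On a ladder, a cut has two wires, and only product maps can be absorbed.
What is left over need not be visible in the state, but it restricts what the following tensors can do.
We construct states for which the leftover map is forced to be nearly diagonal.
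The logarithms of its entries then behave as a constant number of real registers of unbounded size.
The state dictates a program for these registers, and the network can approximate the state only by finding an accepting run.

The results concern the ansatz as specified.
Our ground states are explicit matrix product states, and they are always ladder states of bond dimension $2D$.
The theorems therefore say nothing against algorithms that may enlarge the bond dimension or change the graph, for example by rerouting wires~\cite{CMS}.
We also place no bound on the size of the entries.
The exact representations we construct have entries that are zero or powers of two with $O(n)$-bit exponents, and Theorem~\ref{thm:bits} shows that such sizes can be unavoidable.
We have not tried to make the constants small.

Several earlier results are related.
Tensor network states on graphs with cycles need not form a closed set~\cite{LQY,BLF}, so the tensors may diverge as the error tends to zero.
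In Theorem~\ref{thm:bits}, the optimum is attained and the blowup occurs at constant error.
Doubly exponential condition numbers are known for tensor scaling in growing dimension and at high precision~\cite{FR}.
Kliesch, Gross, and Eisert~\cite{KGE} used products of integer matrices to prove NP-hardness and undecidability for the positivity of matrix product operators.
We start from similar matrix problems, but there the computation is written in the given tensors, whereas here it must be forced on unknown ones.
Taking logarithms of local weights to obtain linear constraints is standard for graphical models~\cite{GMS}.
Our Lemma~\ref{lem:gauge} is in the spirit of the theorems that relate two networks for the same state by a gauge transformation~\cite{MGPSC}.

In Section~\ref{sec:background}, we fix definitions and introduce the programs to be simulated.
In Section~\ref{sec:columns}, we define the states and their Hamiltonians.
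In Section~\ref{sec:weights}, we show how networks for these states correspond to sequences of weights.
In Section~\ref{sec:programs}, we compile programs into states and prove the theorems.
In Section~\ref{sec:extensions}, we show that the error $n^{1-\delta}$ cannot be replaced by a constant fraction of $n$, and we extend the exact problem to wider lattices.
Section~\ref{sec:conclusion} lists open questions.
Appendix~\ref{sec:gauge} contains the proof of Lemma~\ref{lem:gauge}.

\section{Background}\label{sec:background}

Let $[n]=\{1,\ldots,n\}$, and let $e_1,e_2,\ldots$ be the standard basis vectors.
Logarithms are to base two.
For a real function $f$ on a finite set, let $\osc f=\max f-\min f$.
States are nonzero vectors, and energies and fidelities refer to their normalizations.
The fidelity of two unit vectors is $|\langle\phi,\psi\rangle|^2$.

\subsection{Tensor networks on the ladder}

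The ladder has $n$ \emph{columns}, each consisting of a top site and a bottom site joined by a \emph{rung}.
Consecutive columns are joined by a top wire and a bottom wire.
The two wires between columns $i$ and $i+1$ form \emph{cut} $i$.
Every site has an open physical leg of dimension $d$.
Taking the sites column by column gives a linear contraction order whose edge congestion, in the sense of~\cite{OG} and not counting physical legs, is at most $3\log D$.

The top tensor of column $i$ is a family of $D\times D$ matrices $P_i^{s,e}$, indexed by a physical value $s$ and a rung value $e$.
The bottom tensor is a family $Q_i^{s',e}$ of the same kind.
We call $\s=(s,s')$ a \emph{reading} of the column and set
\begin{equation}\label{eq:column}
A_i^{\s}=\sum_{e\in[D]}P_i^{s,e}\otimes Q_i^{s',e}.
\end{equation}

\begin{definition}[Segment and ladder states]
A \emph{segment state} of bond dimension $D$ is a nonzero vector with amplitudes
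\begin{equation}\label{eq:state}
\phi(\s_1,\ldots,\s_n)=b^{\mathsf T}A_1^{\s_1}\cdots A_n^{\s_n}b',
\end{equation}
where the $A_i$ have the form~\eqref{eq:column} and $b,b'\in\C^D\otimes\C^D$.
It is a \emph{ladder state} if $b$ and $b'$ can be taken to be product vectors, and so absorbed into the end tensors.
\end{definition}

A \emph{gauge transformation} at cut $i$ replaces $A_i^\s$ by $A_i^\s G$ and $A_{i+1}^\s$ by $G^{-1}A_{i+1}^\s$, where $G$ is a tensor product of two invertible matrices.
It preserves both the state and the form~\eqref{eq:column}.

\begin{lemma}\label{lem:segments}
Let $\phi$ be a segment state.
Its reduced density operator on an interval of columns is a mixture of segment states.
Applying a linear functional to an initial interval of columns leaves either zero or a segment state.
\end{lemma}

\begin{proof}
Fixing the readings outside an interval only changes $b$ and $b'$, and the partial trace is a sum over these readings.
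A functional on an initial interval replaces $b$ by a linear combination of the vectors so obtained.
\end{proof}

\subsection{Hamiltonians}

\begin{definition}[Simple Hamiltonian]\label{def:simple}
A \emph{simple Hamiltonian} of range $\ell$ is a sum $H$ of commuting orthogonal projectors with rational entries such that the kernel of $H$ is one-dimensional.
Each projector acts on an interval of at most $\ell$ columns, and each column lies in the intervals of at most $\ell$ projectors.
\end{definition}

The eigenvalues of such an $H$ are integers.
If $\psi$ is its normalized ground state, then
\begin{equation}\label{eq:gap}
H\succeq I-\psi\psi^\dagger .
\end{equation}

\subsection{Interaction coefficients}

Let $\Sigma=\{\pm1\}^k$.
We call the coordinates \emph{spins} and number them $0,\ldots,k-1$.
For a set $S$ of spins, let $\chi_S(x)=\prod_{j\in S}x_j$.
For functions $f$ on $\Sigma$ and $h$ on $\Sigma\times\Sigma$, let
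\[
\hat f(S)=\E_x\,f(x)\chi_S(x),\qquad
\hat h(S,T)=\E_{x,y}\,h(x,y)\chi_S(x)\chi_T(y).
\]
Whenever we write $\hat h(S,T)$, both $S$ and $T$ are nonempty.
These \emph{interaction coefficients} vanish on every function of the form $u(x)+v(y)$.

\subsection{Signed programs}

\begin{definition}[Signed program]
A \emph{step} on $p$ registers is a pair $(M,J)$, where $J\subseteq[p]$ and $M\in\{0,\pm1\}^{p\times p}$ has at most two nonzero entries in each row.
To run it on a vector with sign $\sigma\in\{\pm1\}$, multiply the coordinates in $J$ by $\sigma$ and then apply $M$.
A \emph{signed program} is a sequence of steps.
It \emph{accepts} if some choice of one sign per step takes $e_1$ to $0$.
\end{definition}

\begin{lemma}\label{lem:programs}
\leavevmode
\begin{enumerate}
\item It is NP-hard to decide whether a signed program on $4$ registers accepts.
\item Given $F_+,F_-\in\Z^{9\times9}$, one can construct a sequence of steps $W$ and a step $Z$ on $27$ registers with the following property.
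The program consisting of $m$ copies of $W$ followed by $Z$ accepts if and only if some product of $m$ factors from $\{F_+,F_-\}$ has upper-left entry zero.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, we reduce from \textsc{Partition}~\cite{Karp}, which asks whether given positive integers $w_i$, written in binary, have a signed sum equal to zero.
Register~1 holds the constant $1$.
We build each $w_i$ in register~2 by Horner's rule, doubling by way of a copy in register~3.
A step with $J=\{2\}$ then adds $\pm w_i$ to register~4 and clears register~2.
The last step clears all registers but the fourth.

For the second part, group the registers into vectors $v,v',v''\in\Z^9$, starting from $(e_1,0,0)$.
By repeated additions and subtractions, $W$ computes $v'=(F_++F_-)v$ and $v''=(F_+-F_-)v$.
Its last step replaces $v$ by $v'\pm v''=2F_\pm v$ and clears $v'$ and $v''$.
The step $Z$ clears all registers but the first.
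\end{proof}

Given two $9\times9$ integer matrices, it is undecidable whether some nonempty product of them has upper-left entry zero~\cite{CHHN}.

\section{Column states}\label{sec:columns}

Fix $k\geq4$ and let $D=2^k$.
We identify the values of each top and bottom wire with $\Sigma$.
Let $\mathcal R=\{0,1\}\times[D/2]$ be the set of \emph{labels}.
Each site has physical basis $\Sigma\times\mathcal R\times\Sigma$, so that $d=D^3$.
A reading of a column has the form
\[
\s=\bigl((x,r,x'),(y,r',y')\bigr).
\]
We call $(x,y)$ its \emph{input} and $(x',y')$ its \emph{output}.

\begin{definition}[Column types]
A column type declares certain readings \emph{valid}.
In every type, validity requires $r=r'$.
The remaining requirements are as follows.
\begin{itemize}
\item A \emph{reset} column specifies a set of top spins and a set of bottom spins.
The input and output must agree on all other spins, and $r$ is arbitrary.
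If both sets are empty, the column is \emph{idle}.
\item A column that \emph{sends down} a nonconstant function $\pi:\Sigma\to\{0,1\}$ requires $(x',y')=(x,y)$ and $r\in\{\pi(x)\}\times[D/2]$.
A column that \emph{sends up} $\pi$ is the same, with $\pi(y)$ in place of $\pi(x)$.
\item A \emph{slack} column requires $(x',y')=(x,y)$ and $r\in\{\pi(x)\}\times[\lfloor D/3\rfloor]$, where $\pi(x)=(1+x_0)/2$.
\end{itemize}
To send any other two-valued function means to send the indicator of one of its values.
\end{definition}

The labels are there to occupy the rung.
Reset and send columns use its whole capacity.
A slack column leaves enough capacity to refine one of the two halves $x_0=\pm1$, and this will be the source of nondeterminism.

A \emph{schedule} is a list of column types in which exactly one entry, an idle column, is \emph{marked}.
We lay it out on a ladder by inserting one idle column between consecutive entries and two at each end.
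Thus $n$ is odd, and every even-numbered column is idle and unmarked.
A \emph{history} is a sequence of valid readings in which each output equals the next input.

\begin{definition}[Column state]
Let $\psi_0$ be the normalized uniform superposition of all histories.
Let $\beta$ be a positive integer and let $\omega(x,y)=(x_1+x_2)y_1$.
Let $\Gamma$ be the diagonal operator that multiplies a basis vector by $2^{-\beta\omega(x,y)}$, where $(x,y)$ is the input of the marked column.
The \emph{column state} of the schedule is $\psi=\Gamma\psi_0/\|\Gamma\psi_0\|$.
\end{definition}

For a valid reading $\s$ of column $i$, let $B_i^\s$ be the $D^2\times D^2$ matrix with a single $1$, in the row of the input and the column of the output.
For an invalid reading, let $B_i^\s=0$.
These matrices have the form~\eqref{eq:column}, with the rung carrying the label.
With all-ones boundary vectors they give a multiple of $\psi_0$.
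So $\psi_0$ is always a ladder state of bond dimension $D$, and the only obstacle for $\psi$ is the coupling $\Gamma$.
A rung of dimension $2D$ in the marked column could carry $y_1$ and produce the coupling directly.
At dimension $D$, the other columns have to produce it.

A \emph{life} of a spin is a stretch between two consecutive resets of that spin, counting the ends of the ladder as resets.

\begin{lemma}\label{lem:parent}
Fix $k$, $\beta$, and $\lambda$.
If every life spans at most $\lambda$ columns, then $\psi$ is the ground state of a simple Hamiltonian whose range depends only on $k$ and $\lambda$.
Each term is determined by the columns within a bounded distance, and the Hamiltonian can be computed in polynomial time.
\end{lemma}

\begin{proof}
Divide each site into fields, one for each displayed spin and two for the label.
Call the following fields \emph{free}: the first copy of the spin in each life, the second component of each top label, and the first component of the top label in each reset column.
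Histories correspond bijectively to independent choices of the free fields, each within its permitted range.
Every other field is a function of boundedly many free fields at distance at most $\lambda$.

Let $U$ be the permutation of the basis that adds this function, bitwise modulo two, to each field that is not free.
It is a product of commuting gates of bounded range, with boundedly many acting on each column.
Conjugation by $U$ therefore enlarges supports by a bounded amount.

The state $U^\dagger\psi$ is a tensor product.
The fields that are not free are zero.
The free fields are in uniform superpositions over their ranges, except for the three on which $\Gamma$ depends, which together form one factor of bounded extent.
Each factor is proportional to an integer vector.
For each normalized factor $\xi$, take the term $U(I-\xi\xi^\dagger)U^\dagger$.
\end{proof}

\section{Hidden weights}\label{sec:weights}

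We describe a network for $\psi$ by attaching a real function $h_i$ on $\Sigma\times\Sigma$ to each cut.
We call these functions \emph{weights}, and write $\Delta_i=h_i-h_{i-1}$ for the \emph{increment} of column $i$.

\subsection{From weights to networks}

\begin{lemma}\label{lem:construct}
Suppose that $h_0=h_n=0$ and that the following hold for each column $i$.
\begin{enumerate}
\item In an unmarked reset column, $\Delta_i=0$ and $h_i$ does not depend on the spins being reset.
\item In the marked column, $\Delta_i=\beta\omega$.
\item In a column that sends $\pi$ down, $\Delta_i$ is a function of $(\pi(x),y)$.
In one that sends $\pi$ up, it is a function of $(x,\pi(y))$.
\item In a slack column, $\Delta_i=g(x)y_j$ for some spin $j$ and some $g$ that vanishes on one of the halves $x_0=\pm1$.
\end{enumerate}
Then $\psi$ is a ladder state of bond dimension $D$.
\end{lemma}

\begin{proof}
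Take $A_i^\s=B_i^\s$ in the marked column and $A_i^\s=2^{\Delta_i(x,y)}B_i^\s$ elsewhere, with all-ones boundary vectors.
On every valid reading, $\Delta_i(x,y)=h_i(x',y')-h_{i-1}(x,y)$.
The increments along a history therefore sum to zero.
We omitted the marked one, so the history has amplitude $2^{-\beta\omega}$, as required.

It remains to check the form~\eqref{eq:column}.
In a send column, the receiving tensor learns the value of $\pi$ from the label and applies the factor $2^{\Delta_i}$.
In a slack column, let the rung carry the label and, if the label belongs to the half where $g$ may be nonzero, also $y_j$.
This takes $3\lfloor D/3\rfloor\leq D$ values and lets the top tensor apply the factor.
\end{proof}

\subsection{From networks to weights}

The converse must deal with arbitrary tensors that only approximate $\psi$.
In this subsection and in Appendix~\ref{sec:gauge}, implied constants depend only on $k$.
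In particular, they do not depend on $n$, on $\beta$, or on the tensors.
We take $\varepsilon>0$ sufficiently small in terms of $k$.

Let $\phi$ be a segment state of bond dimension $D$ such that
\begin{equation}\label{eq:close}
\|\Gamma^{-1}\phi-\psi_0\|\leq\varepsilon .
\end{equation}
Let $\tilde A_i^\s=2^{\beta\omega(x,y)}A_i^\s$ in the marked column and $\tilde A_i^\s=A_i^\s$ elsewhere.
These matrices generate $\Gamma^{-1}\phi$.

\begin{lemma}\label{lem:gauge}
After gauge transformations, there are nowhere-zero complex functions $\Lambda_1,\ldots,\Lambda_{n-1}$ on $\Sigma\times\Sigma$ such that
\begin{equation}\label{eq:entries}
\tilde A_i^\s[z,z']=\frac{\Lambda_i(z')}{\Lambda_{i-1}(z)}\Bigl(B_i^\s[z,z']+O(\varepsilon)\Bigr)
\end{equation}
for all $2\leq i\leq n-1$, all readings $\s$, and all $z,z'\in\Sigma\times\Sigma$.
\end{lemma}

We prove this in Appendix~\ref{sec:gauge}.
There is no bound on the ratio in~\eqref{eq:entries}, so an entry that ought to vanish may be far larger than one that ought not to.
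The next lemma shows that the weights nevertheless obey approximate versions of the rules in Lemma~\ref{lem:construct}.

\begin{lemma}\label{lem:rules}
Let $h_i=\log|\Lambda_i|$.
The following hold for $2\leq i\leq n-1$ and all nonempty $S$ and $T$.
\begin{enumerate}
\item In an unmarked reset column, $\hat\Delta_i(S,T)=O(1)$.
If $S$ contains a top spin being reset, or $T$ a bottom spin being reset, then both $\hat h_{i-1}(S,T)$ and $\hat h_i(S,T)$ are $O(1)$.
\item In the marked column, $\hat\Delta_i(S,T)=\beta\hat\omega(S,T)+O(1)$.
\item In a column that sends $\pi$ down, there are real numbers $v(T)$ such that $\hat\Delta_i(S,T)=\hat\pi(S)v(T)+O(1)$.
In one that sends $\pi$ up, there are $v(S)$ such that $\hat\Delta_i(S,T)=v(S)\hat\pi(T)+O(1)$.
\item In a slack column, let $\mu=\max_T|\hat\Delta_i(\{0\},T)|$.
There is a sign $c\in\{\pm1\}$, independent of $S$ and $T$, such that
\[
\hat\Delta_i(S,T)=c\,\hat\Delta_i(S\cup\{0\},T)+O(1+\mu)\qquad\text{whenever }0\notin S.
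\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Reset columns.}
Fix pairs $(x,x')$ and $(y,y')$ that agree off the spins being reset.
Consider the entry of $A_i^\s$ in position $[(x,y),(x',y')]$, for $\s=((x,r,x'),(y,r',y'))$, as a $D\times D$ matrix indexed by $(r,r')$.
By~\eqref{eq:column}, it is a product $U_{x,x'}V_{y,y'}$ of square matrices, where
\[
U_{x,x'}[r,e]=P_i^{(x,r,x'),e}[x,x'],\qquad V_{y,y'}[e,r']=Q_i^{(y,r',y'),e}[y,y'].
\]
In an unmarked column,~\eqref{eq:entries} says that this product is $\Lambda_i(x',y')/\Lambda_{i-1}(x,y)$ times $I+O(\varepsilon)$.
Taking determinants gives
\begin{equation}\label{eq:reset}
h_i(x',y')-h_{i-1}(x,y)=\tfrac1D\log|\det U_{x,x'}|+\tfrac1D\log|\det V_{y,y'}|+O(1).
\end{equation}
In the marked column, the right side has the additional term $\beta\omega(x,y)$, which proves part~2.

For part~1, multiply~\eqref{eq:reset} by $\chi_S(x')\chi_T(y')$ and average over the permitted pairs $(x,x')$ and $(y,y')$, chosen independently and uniformly.
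The two determinant terms average to zero.
If $S$ and $T$ avoid the spins being reset, the left side averages to $\hat\Delta_i(S,T)$.
Otherwise it averages to $\hat h_i(S,T)$.
In that case, multiplying by $\chi_S(x)\chi_T(y)$ instead bounds $\hat h_{i-1}(S,T)$.

\emph{A rank bound.}
Now consider a send-down or slack column.
Sending up is symmetric.
Call the two fibers of $\pi$ \emph{classes}.
Each class has its own set of $m$ labels, where $m=D/2$ or $m=\lfloor D/3\rfloor$, respectively.
Let $F[(x,r),(y,r')]$ be the entry of $A_i^\s$ in position $[(x,y),(x,y)]$, for $\s=((x,r,x),(y,r',y))$.
By~\eqref{eq:column}, $F$ has rank at most $D$.
Let $f=\Lambda_i/\Lambda_{i-1}$.
If $r$ is a label of the class of $x$, then~\eqref{eq:entries} gives
\[
F[(x,r),(y,r')]=f(x,y)\bigl(\delta_{r,r'}+O(\varepsilon)\bigr).
\]

Fix distinct $y,\tilde y\in\Sigma$, and let $\rho(x)=\Delta_i(x,\tilde y)-\Delta_i(x,y)$.
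Say that a class is \emph{split} at $\theta\in\mathbb R$ if it contains a point with $\rho\leq\theta-1$ and a point with $\rho\geq\theta+1$.
We claim that if $\nu$ classes are split at the same $\theta$, then
\begin{equation}\label{eq:rank}
(2+\nu)m\leq D.
\end{equation}

To see this, choose two such points from each split class and any one point from each other class.
Keep the $(2+\nu)m$ rows $(x,r)$ in which $x$ is a chosen point and $r$ is a label of its class.
Keep the columns belonging to $y$ and $\tilde y$, and multiply the latter by $2^{-\theta}$.
Divide row $(x,r)$ by the norm of the vector $(f(x,y),2^{-\theta}f(x,\tilde y))$, and let $w_x\in\C^2$ be the normalization of that vector.
The row is now $w_x\otimes e_r+O(\varepsilon)$.

Without the error terms, the matrix is block diagonal over $r$.
Each nonempty block is either one unit row or two unit rows from a split class.
In the second case, one row has first coordinate at least twice its second in absolute value, and the other has the reverse.
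The determinant of the block then has absolute value at least $\frac45-\frac15$.
So all $(2+\nu)m$ singular values exceed $0.4$, and for small $\varepsilon$ the rows remain independent when the errors are restored.
This proves~\eqref{eq:rank}.

\emph{Send columns.}
Here $m=D/2$, so no class is ever split.
Thus $\rho$ has oscillation less than $2$ on each class, for every $y$ and $\tilde y$.
Comparing with one fixed $y$ and one fixed point of each class gives
\[
\Delta_i(x,y)=u(x)+v_0(y)+\pi(x)v_1(y)+O(1)
\]
for some functions $u,v_0,v_1$.
Part~3 follows with $v(T)=\hat v_1(T)$.

\emph{Slack columns.}
Here $4m>D$, since $D\geq16$.
So the two classes are never split at the same $\theta$.
The means of $\rho$ on the two classes differ by
\[
2\,\E_x\,x_0\rho(x)=2\sum_{T\neq\emptyset}\hat\Delta_i(\{0\},T)\bigl(\chi_T(\tilde y)-\chi_T(y)\bigr)=O(\mu).
\]
For a function on $D/2$ points, both the maximum and the minimum differ from the mean by at least $2/D$ times the oscillation.
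If $\rho$ had oscillation more than $C(1+\mu)$ on both classes, for a large enough constant $C$, then both would be split at the mean of the first.
Hence, for each pair $\{y,\tilde y\}$, there is a class on which $\osc\rho\leq C(1+\mu)$.

Color the pair by such a class.
In any two-coloring of the edges of a complete graph, one color forms a connected spanning subgraph.
Let the corresponding class be $x_0=-c$.
Summing along paths of length less than $D$ shows that $\osc\rho=O(1+\mu)$ on this class for all pairs.
On this class, therefore, $\Delta_i(x,y)=u(x)+v(y)+O(1+\mu)$ for some $u$ and $v$.
For nonempty $S$ not containing $0$ and nonempty $T$, it follows that
\[
\E_{x,y}\,\Delta_i(x,y)\,(1-cx_0)\chi_S(x)\chi_T(y)=O(1+\mu),
\]
which is part~4.
\end{proof}

\section{Programs and ladders}\label{sec:programs}

A send column lets the network add a multiple of a specified function to the weights.
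A reset column tests that certain coefficients vanish.
We now combine these two operations with slack columns to simulate a signed program.

\subsection{The schedule of a program}

Consider a program with $N$ steps on $p$ registers.
To tolerate bounded errors, we first \emph{pad} it to $q=p+3$ registers, moving the original ones to positions $4,\ldots,q$.
Each of the $N$ steps now also replaces both $a_1$ and $a_2$ by $a_1+a_2$, and leaves $a_3$ unchanged.
One additional step replaces $a_3$ by $a_3-a_1$, clears $a_1$ and $a_2$, and leaves the rest unchanged.
For any real $t$, the padded program acts as
\begin{equation}\label{eq:padded}
\beta(e_1+e_2)+t(e_3+e_4)\ \longmapsto\ \bigl(0,\ 0,\ t-2^N\beta,\ tw\bigr),
\end{equation}
where $w\in\Z^p$ is the output of the original program under the same signs.

Let $k=2q+1$.
Apart from spin $0$, the top spins form two \emph{banks}, $\{1,\ldots,q\}$ and $\{q+1,\ldots,2q\}$.
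The bottom spins $y_1$ and $y_2$ are the \emph{guards}.
A vector $a$ will be stored in the weights as the linear form with coefficients $a$ in one bank, multiplied by one guard.
Each step moves it from an old bank and guard to a new bank and guard, which allows every spin to be reset regularly.
In odd-numbered steps, the first bank and $y_1$ are old.
In even-numbered steps, they are new.

Write $x_j$ and $x_{j'}$, for $j\in[q]$, for the $j$th spins of the old and new banks.
For a step $(M,J)$, define the two-valued functions
\[
\varphi_j(x)=(1+\tilde x_j)\prod_{l\in[q]}\bigl(1-M_{lj}\,x_{l'}\bigr),
\qquad
\tilde x_j=\begin{cases}x_0x_j,&j\in J,\\ x_j,&j\notin J.\end{cases}
\]
Each has mean $1$.
On the sets $\{0\}$, $\{m\}$, and $\{0,m\}$, where $m$ is a bank spin, the only coefficients of $\varphi_j$ that can be nonzero are
\begin{equation}\label{eq:phi}
\hat\varphi_j(\{l'\})=-M_{lj},\qquad
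\hat\varphi_j(\{j\})=1\ \text{ if }j\notin J,\qquad
\hat\varphi_j(\{0,j\})=1\ \text{ if }j\in J.
\end{equation}
The \emph{block} of the step is the following list of columns.
\begin{enumerate}
\item[(B1)] Reset top spin $0$ and the new bank.
\item[(B2)] Use a slack column.
\item[(B3)] For each $j\in[q]$, send down $\varphi_j$.
\item[(B4)] Reset top spin $0$.
\item[(B5)] For each set $S$ of at least two bank spins, send down $\chi_S$.
\item[(B6)] Reset the old bank.
\item[(B7)] Send up $(1+y_1)(1-y_2)$, and then $(1-y_1)(1+y_2)$.
\item[(B8)] Reset every bottom spin except the new guard.
\end{enumerate}

The schedule of the program begins with three columns: a reset of all top spins, the marked column, and a column that sends down $(1+x_3)(1+x_4)$.
The blocks of the $N+1$ padded steps follow.
The schedule ends with another reset of all top spins.

For fixed $p$, the ladder has $n=\Theta(N)$ columns.
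Every spin is reset at least once in any two consecutive blocks, so Lemma~\ref{lem:parent} gives a simple Hamiltonian whose range depends only on $p$.

\subsection{Correctness}

\begin{proposition}\label{prop:simulation}
For every $p$, there are an integer $\beta\geq1$ and a real $\gamma\in(0,1)$ with the following properties, where $D=2^{2p+7}$ and $\psi$ is the column state of a program on $p$ registers.
If the program accepts, then $\psi$ is a ladder state of bond dimension $D$.
If it does not, then every segment state of bond dimension $D$ has fidelity less than $1-\gamma$ with $\psi$.
\end{proposition}

\begin{proof}
\emph{Accepting programs.}
Fix an accepting choice of signs.
We construct weights for Lemma~\ref{lem:construct}, starting from zero.
The marked column adds $\beta(x_1+x_2)y_1$.
Let the following send column add $2^N\beta(x_3+x_4+x_3x_4)y_1$.

We maintain the following invariant.
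At the start of each block, the weight is $g(x)y_*$, where $y_*$ is the old guard.
The function $g$ has mean zero, depends only on the old bank, and has linear part $\sum_ja_jx_j$, where $a$ is the current vector of the padded run with $t=2^N\beta$.
In particular, the reset (B1) is allowed.

Let $\sigma$ be the sign of the step.
Put $t_j=-\sigma a_j$ for $j\in J$ and $t_j=-a_j$ otherwise, so that the next vector of the run is $a'_l=-\sum_jM_{lj}t_j$.
Write
\[
\sum_jt_j(\varphi_j-1)=g_0+x_0g_1,
\]
where $g_0$ and $g_1$ do not depend on $x_0$.
Let (B3) add this function times $y_*$, one term per column.
Let (B2) add $(\sigma-x_0)g_1y_*$, which vanishes on the half $x_0=\sigma$.
The weight is now $(g+g_0+\sigma g_1)y_*$, so (B4) is allowed.

By~\eqref{eq:phi}, the function $g+g_0+\sigma g_1$ has mean zero and linear part
\[
\sum_{j\notin J}(a_j+t_j)x_j+\sum_{j\in J}(a_j+\sigma t_j)x_j+\sum_la'_lx_{l'}=\sum_la'_lx_{l'}.
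\]
Let (B5) remove all terms of higher degree.
The weight becomes $(\sum_la'_lx_{l'})y_*$, so (B6) is allowed.
The two functions in (B7) differ by $2(y_1-y_2)$, so these columns can replace the old guard by the new one.
Then (B8) is allowed, and the invariant is restored.

By~\eqref{eq:padded}, the weight after the last block is zero.
Lemma~\ref{lem:construct} applies.

\emph{Extracting a run.}
Conversely, suppose that a segment state satisfies~\eqref{eq:close}, and take the weights of Lemma~\ref{lem:rules}.
Implied constants now depend only on $p$.
For any function $h$, let
\[
[h]_S=\hat h(S,\{1\})+\hat h(S,\{2\}).
\]
The \emph{stored vector} at the start of a block has coordinates $a_j=[h]_{\{j\}}$ on the old bank.
At the end of the block, it has coordinates $a'_l=[h]_{\{l'\}}$ on the new bank.
Idle columns change all coefficients by $O(1)$, and a block contains boundedly many of them.

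By parts~1--3 of Lemma~\ref{lem:rules}, the stored vector at the start of the first block is
\begin{equation}\label{eq:start}
\beta(e_1+e_2)+t(e_3+e_4)+O(1)
\end{equation}
for some real $t$.

Now consider one block.
Let $\Delta$ be the increment of (B2).
The $j$th column of (B3) changes $\hat h(S,T)$ by $\hat\varphi_j(S)v_j(T)+O(1)$ for some numbers $v_j(T)$.
Let $t_j=v_j(\{1\})+v_j(\{2\})$.
Spin $0$ is reset in both (B1) and (B4), so
\begin{equation}\label{eq:cancel}
\hat\Delta(S,T)=-\sum_j\hat\varphi_j(S)v_j(T)+O(1)\qquad\text{whenever }0\in S.
\end{equation}
Taking $S=\{0\}$ and using~\eqref{eq:phi} gives $\mu=O(1)$ in part~4 of Lemma~\ref{lem:rules}.
Let $c$ be the sign given there, and let $\sigma=-c$.
For each bank spin $m$, we have $[\Delta]_{\{m\}}=c\,[\Delta]_{\{0,m\}}+O(1)$.
By~\eqref{eq:cancel} and~\eqref{eq:phi}, this is $\sigma t_j+O(1)$ if $m$ is an old spin $j\in J$, and it is $O(1)$ otherwise.

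The columns (B5) change coefficients with $|S|=1$ by only $O(1)$.
The reset (B6) therefore forces
\[
a_j+\sigma t_j=O(1)\quad(j\in J),\qquad a_j+t_j=O(1)\quad(j\notin J).
\]
On the new bank, $[h]_{\{l'\}}$ is $O(1)$ after (B1), and hence is $-\sum_jM_{lj}t_j+O(1)$ after (B6).
Each function $\pi$ in (B7) has $\hat\pi(\{1\})+\hat\pi(\{2\})=0$, so (B7) changes this value by $O(1)$.
So does (B8).
Altogether,
\begin{equation}\label{eq:step}
a'_l=\sum_{j\notin J}M_{lj}a_j+\sigma\sum_{j\in J}M_{lj}a_j+O(1).
\end{equation}
That is, the block runs its step with sign $\sigma$, up to a bounded error.
Finally, the last reset forces the stored vector after the last block to be $O(1)$.

\emph{Rejecting programs.}
Let $K$ be a positive integer that bounds, in the maximum norm, the errors in~\eqref{eq:start} and~\eqref{eq:step} and the final stored vector.
It depends only on $p$, and not on $\beta$.
Set $\beta=9K$.
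Each step at most doubles the maximum norm.
The exact run with the same $t$ and the same signs therefore ends at a vector of norm at most
\[
K+K\sum_{j=0}^{N+1}2^j=2^{N+2}K.
\]
If the program does not accept, then $w$ in~\eqref{eq:padded} is a nonzero integer vector.
The same norm is then at least
\[
\max\bigl(|t-2^N\beta|,\,|t|\bigr)\geq2^{N-1}\beta>2^{N+2}K.
\]
So no segment state satisfies~\eqref{eq:close}.

Set $\gamma=2^{-8\beta}\varepsilon^2$.
If a state has fidelity at least $1-\gamma$ with $\psi$, then a multiple of it is within distance $\sqrt\gamma$ of $\psi$.
Both $\Gamma$ and $\Gamma^{-1}$ have norm $2^{2\beta}$, so another multiple satisfies~\eqref{eq:close}.
\end{proof}

\subsection{Proofs of the theorems}

We take $p=27$ throughout, adding unused registers where necessary, so that $D=2^{61}$.
For Theorems~\ref{thm:np} and~\ref{thm:bits} alone, $p=4$ and $D=2^{15}$ suffice.

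\begin{proof}[Proof of Theorem~\ref{thm:np}]
Given a program, construct its Hamiltonian on $n_0$ columns, with ground state $\psi$.
Place $R$ independent copies side by side on one ladder of length $n=Rn_0$.
Their sum is a simple Hamiltonian with ground state $\psi^{\otimes R}$.
If the program accepts, this is a ladder state of bond dimension $D$, with the wires between copies set to a fixed value.

Suppose that it does not accept, and let $\phi$ be any ladder state of bond dimension $D$.
By Lemma~\ref{lem:segments}, its reduced state on each copy is a mixture of segment states.
By Proposition~\ref{prop:simulation} and~\eqref{eq:gap}, each copy contributes at least $\gamma$ to the energy.

For the fidelity, test the copies for $\psi$ from left to right.
Conditioned on the earlier tests succeeding, the remaining columns are in a segment state, again by Lemma~\ref{lem:segments}.
The next test therefore succeeds with probability at most $1-\gamma$.
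The fidelity of $\phi$ with $\psi^{\otimes R}$ is at most $(1-\gamma)^R\leq\exp(-\gamma R)$.

Choose $R\geq(n_0/\gamma)^{1/\delta}$, polynomial in $n_0$, so that $\gamma R\geq n^{1-\delta}$.
The theorem follows from part~1 of Lemma~\ref{lem:programs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undecidable}]
Given $F_\pm$, take $W$ and $Z$ from Lemma~\ref{lem:programs}.
Append identity steps to $W$ until it has an even number of steps and its columns span more than the distance in Lemma~\ref{lem:parent}.
Let $H_m$ be the Hamiltonian of the program consisting of $m+2$ copies of $W$ followed by $Z$.
Every copy of $W$ yields the same sequence of columns.
After the first and last copies are assigned to the end pieces, $H_m$ has the stated form.

By Proposition~\ref{prop:simulation} and~\eqref{eq:gap}, case~1 holds if some product of at least three factors has upper-left entry zero, and case~2 holds otherwise.
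Shorter products can be checked directly.
An algorithm that distinguished the cases would thus contradict~\cite{CHHN}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Take the program with $N$ steps in which every matrix is zero.
It accepts, so its column state is a ladder state of bond dimension $D$.

Consider any network of energy less than $\gamma$.
By~\eqref{eq:gap}, a multiple of its state satisfies~\eqref{eq:close}, so~\eqref{eq:start} and~\eqref{eq:step} hold.
After $N$ blocks, the first coordinate of the stored vector is at least $2^N\beta-2^{N+1}K\geq2^N$.
Hence $\osc h_i\geq2^{N-1}$ at that cut.
By~\eqref{eq:condition} in Appendix~\ref{sec:gauge}, the invertible matrix $X_i$ defined in~\eqref{eq:frames}, in the original gauge, has condition number $\kappa$ with
\[
\log\kappa\geq2^{N-1}-O(1).
\]

Suppose that every tensor entry takes at most $L\geq1$ bits.
Each tensor has constantly many entries, so clearing its denominators gives Gaussian integers with $O(L)$ bits.
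By~\eqref{eq:frames}, $X_i$ is then a scalar multiple of a $D^2\times D^2$ matrix of Gaussian integers with $O(nL)$ bits.
The determinant of that matrix has absolute value at least one, so $\log\kappa=O(nL)$.
Since $n=\Theta(N)$, we get $L=2^{\Omega(n)}$.
\end{proof}

\section{Extensions and generalizations}\label{sec:extensions}

Theorem~\ref{thm:np} permits an error of $n^{1-\delta}$.
An error proportional to $n$ is easy to achieve, so the exponent is optimal unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}
Fix $D$, $d$, $\ell$, and $\eta>0$.
Given a simple Hamiltonian of range $\ell$, the infimum of its energy over ladder states of bond dimension $D$ can be approximated to within $\eta n$ in polynomial time.
\end{proposition}

\begin{proof}
Cut the ladder into pieces of $m$ columns, the last possibly shorter, where $m$ is a constant.
Discard the terms that act on the first or last column of a piece.
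There are at most $2\ell\lceil n/m\rceil$ of these, and every remaining term lies in the interior of one piece.
Let $E_j$ be the infimum of the energy of the terms in the $j$th interior over segment states.
By Lemma~\ref{lem:segments}, every ladder state has energy at least $\sum_jE_j$.

Conversely, any boundary vector in $\C^D\otimes\C^D$ is a sum of $D$ product vectors.
A single column can therefore supply it on one side while presenting a product vector on the other.
So any choice of segment states on the interiors extends to a ladder state, and the infimum exceeds $\sum_jE_j$ by at most the number of discarded terms.

Each $E_j$ is the infimum of a ratio of polynomials of constant degree in constantly many variables.
It can be approximated in polynomial time by binary search and a decision procedure for the reals~\cite{Renegar}.
Take $m$ large in terms of $\ell/\eta$, and treat the case $n\leq m$ directly in the same way.
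\end{proof}

The exact problem remains hard for projected entangled pair states on wider lattices.
On a square lattice, minimizing the energy is already hard for classical reasons~\cite{Barahona}.
The point of the next statement is that the ground state is unique and explicitly known.
We do not claim a promise gap for it.

\begin{proposition}
Consider the $w\times n$ lattice, either for a fixed $w\geq2$ or for $w=n$, with a suitable constant physical dimension.
Given a sum of commuting projectors of constant range with a unique state of energy zero, it is NP-hard to decide whether that state is exactly a tensor network state of bond dimension $D$ on the lattice.
\end{proposition}

\begin{proof}
Put a column state $\psi$ on the first two rows.
Across every edge that does not belong to this ladder, put a maximally entangled pair of dimension $D$, held in additional physical factors.
Each pair needs one more projector.
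If $\psi$ is a ladder state of bond dimension $D$, the whole state has bond dimension $D$.

Conversely, suppose that the whole state has bond dimension $D$.
A site $v$ outside the ladder has a reduced density operator of rank $D^{\deg v}$.
On the support of this operator, its tensor is thus an invertible map between its wires and its physical leg.
So the functionals on that support that turn the tensor into a product across its wires span the dual space.
By multilinearity, we can choose one such functional at each outside site so that applying all of them to the state gives a nonzero result.
The result is a network on the ladder alone, and its state is $\psi$ tensored with a state of the additional factors in the second row.
Applying a product functional that does not annihilate the latter exhibits $\psi$ as a ladder state.
The claim follows from Proposition~\ref{prop:simulation} and Lemma~\ref{lem:programs}.
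\end{proof}

\section{Conclusion}\label{sec:conclusion}

Congestion bounds the number of values that cross a cut, but not their size.
On a tree their size can be gauged away, and on a ladder it can carry a computation.
Several questions remain.
\begin{itemize}
\item Is optimization at constant bond dimension hard on a single cycle, that is, for periodic matrix product states?
Our construction uses linearly many rungs.
\item Does hardness persist when the tensors are promised to have polynomially many bits?
By Theorem~\ref{thm:bits}, our method does not provide such a promise.
\item How much must the bond dimension be enlarged to match, in polynomial time, the best energy at bond dimension $D$?
Our analysis depends on the wires being saturated or nearly so.
\item Can the constants be brought down to bond dimension two and nearest-neighbor interactions, perhaps on a wider strip?
\item Do the weights grow along the system in the optimal networks for physically motivated Hamiltonians?
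\end{itemize}

\appendix
\section{Fixing the gauge}\label{sec:gauge}

\begin{proof}[Proof of Lemma~\ref{lem:gauge}]
We first compare the network with the matrices $B_i^\s$, using an arbitrary invertible matrix at each cut.
We then use the idle columns to make these matrices nearly diagonal.

\emph{Comparison.}
In column $i$, the number of valid readings with a given input is a constant $c_i\leq D^3$.
The number with a given output is the same constant.
For $1\leq i\leq n-1$ and $z\in\Sigma\times\Sigma$, let $L_{i,z}$ be the normalized uniform superposition of the histories of columns $1,\ldots,i$ with final output $z$.
Let $R_{i,z}$ be that of the histories of columns $i+1,\ldots,n$ with initial input $z$.
Both families are orthonormal in $z$, because $z$ is displayed on both sides of the cut.
Counting histories gives
\[
\psi_0=\frac1D\sum_zL_{i,z}\otimes R_{i,z}
=\frac1{D\sqrt{c_i}}\sum_{\s,z,z'}B_i^\s[z,z']\;L_{i-1,z}\otimes|\s\rangle\otimes R_{i,z'},
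\]
where the second expression requires $i\geq2$.

Define $D^2\times D^2$ matrices $X_i$ and $Y_i$ by their rows and columns, respectively:
\begin{equation}\label{eq:frames}
\begin{aligned}
X_i[z,\cdot\,]&=\sum_{\s_1,\ldots,\s_i}L_{i,z}(\s_1,\ldots,\s_i)\;b^{\mathsf T}\tilde A_1^{\s_1}\cdots\tilde A_i^{\s_i},\\
Y_i[\,\cdot,z]&=\sum_{\s_{i+1},\ldots,\s_n}R_{i,z}(\s_{i+1},\ldots,\s_n)\;\tilde A_{i+1}^{\s_{i+1}}\cdots\tilde A_n^{\s_n}b'.
\end{aligned}
\end{equation}
The entries of $X_iY_i$ and of $X_{i-1}\tilde A_i^\s Y_i$ are inner products of $\Gamma^{-1}\phi$ with unit vectors.
By~\eqref{eq:close},
\[
X_iY_i=\frac1DI+O(\varepsilon),\qquad
X_{i-1}\tilde A_i^\s Y_i=\frac1{D\sqrt{c_i}}B_i^\s+O(\varepsilon).
\]
In particular, $X_i$ is invertible.
Multiply the second relation on the right by the inverse of the first.
After rescaling each $X_i$ by a positive number to remove the factors $\sqrt{c_i}$, we obtain
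\begin{equation}\label{eq:intertwine}
X_{i-1}\tilde A_i^\s X_i^{-1}=B_i^\s+O(\varepsilon)\qquad(2\leq i\leq n-1).
\end{equation}

\emph{Operators on a single wire.}
Let $\Pi_x$ be the coordinate projector onto $x\in\Sigma$.
We claim that at every cut $j$, there are $D\times D$ matrices $Z_x$ and $Z'_y$ such that
\begin{equation}\label{eq:pins}
X_j(Z_x\otimes I)X_j^{-1}=\Pi_x\otimes I+O(\varepsilon),\qquad
X_j(I\otimes Z'_y)X_j^{-1}=I\otimes\Pi_y+O(\varepsilon).
\end{equation}
Cut $j$ is adjacent to an even-numbered column $i$, which is idle and unmarked.
Suppose first that $j=i-1$.
On $\C^D\otimes\C^D\otimes\C^D$, identifying both the labels and the rung values with a basis of the third factor, define
\[
\mathsf P_x=\sum_{r,e}P_i^{(x,r,x),e}\otimes I\otimes|r\rangle\langle e|,\qquad
\mathsf Q=\sum_{y,r',e}I\otimes Q_i^{(y,r',y),e}\otimes|e\rangle\langle r'|.
\]
By~\eqref{eq:column} and~\eqref{eq:intertwine},
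\[
(X_{i-1}\otimes I)\,\mathsf P_x\mathsf Q\,(X_i\otimes I)^{-1}=\Pi_x\otimes I\otimes I+O(\varepsilon).
\]
Let $\mathsf P=\sum_x\mathsf P_x$.
Summing over $x$ gives $I+O(\varepsilon)$ on the right, so $\mathsf P$ and $\mathsf Q$ are invertible.
Multiplying by the inverse of the summed relation gives
\[
(X_{i-1}\otimes I)\,\mathsf P_x\mathsf P^{-1}\,(X_{i-1}\otimes I)^{-1}=\Pi_x\otimes I\otimes I+O(\varepsilon).
\]
The operator $\mathsf P_x\mathsf P^{-1}$ acts as the identity on the second factor.
Any of its diagonal blocks with respect to the third factor therefore has the form $Z_x\otimes I$, and satisfies the first relation in~\eqref{eq:pins}.
Exchanging top and bottom gives $Z'_y$.

If instead $j=i$, transpose~\eqref{eq:intertwine}.
This preserves the form~\eqref{eq:column} and fixes the diagonal matrices $B_i^\s$.
It puts $(X_i^{-1})^{\mathsf T}$ in the role of $X_{i-1}$.
Apply the same argument and transpose back.

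\emph{Diagonalization.}
Identify $\Sigma$ with $[D]$, and let $\Xi=\operatorname{diag}(1,\ldots,D)$.
Put $Z=\sum_xxZ_x$ and $Z'=\sum_yyZ'_y$.
By~\eqref{eq:pins}, $Z\otimes I$ is similar to $\Xi\otimes I+O(\varepsilon)$.
By Gershgorin's theorem, $Z$ has an eigenvalue $x+O(\varepsilon)$ for each $x\in[D]$.
These eigenvalues are distinct, so corresponding unit eigenvectors $\xi_x$ form a basis.
Define a basis $\xi'_y$ from $Z'$ in the same way.

Let $u$ be the normalization of $X_j(\xi_x\otimes\xi'_y)$.
By~\eqref{eq:pins},
\[
(\Xi\otimes I)u=xu+O(\varepsilon),\qquad(I\otimes\Xi)u=yu+O(\varepsilon).
\]
So every coordinate of $u$ other than $(x,y)$ is $O(\varepsilon)$.
In other words,
\begin{equation}\label{eq:diagonal}
X_j(\xi_x\otimes\xi'_y)=\Lambda_j(x,y)\bigl(|x,y\rangle+O(\varepsilon)\bigr)
\end{equation}
for a nonzero number $\Lambda_j(x,y)$.

At each cut, apply the gauge transformation whose matrix $G$ has columns $\xi_x\otimes\xi'_y$.
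This replaces $X_j$ by $X_jG=(I+O(\varepsilon))\operatorname{diag}(\Lambda_j)$ and leaves the left side of~\eqref{eq:intertwine} unchanged.
Hence, in the new gauge,
\[
\operatorname{diag}(\Lambda_{i-1})\,\tilde A_i^\s\,\operatorname{diag}(\Lambda_i)^{-1}=B_i^\s+O(\varepsilon),
\]
which is~\eqref{eq:entries}.
\end{proof}

The vectors $\xi_x\otimes\xi'_y$ in~\eqref{eq:diagonal} have unit norm.
Each $|\Lambda_j(x,y)|$ therefore lies, up to a constant factor, between the smallest and largest singular values of $X_j$ in the original gauge.
Writing $\kappa(X_j)$ for their ratio, we conclude that
\begin{equation}\label{eq:condition}
\osc h_j\leq\log\kappa(X_j)+O(1).
\end{equation}

\begin{thebibliography}{99}

\bibitem{AAI}
D.~Aharonov, I.~Arad, and S.~Irani.
Efficient algorithm for approximating one-dimensional ground states.
\emph{Phys. Rev. A} 82, 012315, 2010.

\bibitem{Barahona}
F.~Barahona.
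On the computational complexity of Ising spin glass models.
\emph{J. Phys. A} 15, 3241--3253, 1982.

\bibitem{BLF}
T.~Barthel, J.~Lu, and G.~Friesecke.
On the closedness and geometry of tensor network state sets.
arXiv:2108.00031, 2021.

\bibitem{CMS}
M.~C. Caro, N.~McHugh, and S.~Strelchuk.
Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography.
arXiv:2609.04165, 2026.

\bibitem{CHHN}
J.~Cassaigne, V.~Halava, T.~Harju, and F.~Nicolas.
Tighter undecidability bounds for matrix mortality, zero-in-the-corner problems, and more.
arXiv:1404.0644, 2014.

\bibitem{Eisert}
J.~Eisert.
Computational difficulty of global variations in the density matrix renormalization group.
\emph{Phys. Rev. Lett.} 97, 260501, 2006.

\bibitem{FR}
W.~C. Franks and P.~Reichenbach.
Barriers for recent methods in geodesic optimization.
In \emph{36th Computational Complexity Conference}, 2021.

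\bibitem{GMS}
D.~Geiger, C.~Meek, and B.~Sturmfels.
On the toric algebra of graphical models.
\emph{Ann. Statist.} 34, 1463--1492, 2006.

\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, 85--103, 1972.

\bibitem{KGE}
M.~Kliesch, D.~Gross, and J.~Eisert.
Matrix product operators and states: NP-hardness and undecidability.
\emph{Phys. Rev. Lett.} 113, 160503, 2014.

\bibitem{LQY}
J.~M. Landsberg, Y.~Qi, and K.~Ye.
On the geometry of tensor network states.
\emph{Quantum Inf. Comput.} 12, 346--354, 2012.

\bibitem{MS}
I.~L. Markov and Y.~Shi.
Simulating quantum computation by contracting tensor networks.
\emph{SIAM J. Comput.} 38, 963--981, 2008.

\bibitem{MGPSC}
A.~Molnar, J.~Garre-Rubio, D.~P\'erez-Garc\'ia, N.~Schuch, and J.~I. Cirac.
Normal projected entangled pair states generating the same state.
\emph{New J. Phys.} 20, 113017, 2018.

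\bibitem{OG}
B.~O'Gorman.
Parameterization of tensor network contraction.
In \emph{14th Conference on the Theory of Quantum Computation, Communication and Cryptography}, 2019.
arXiv:1906.00013.

\bibitem{Renegar}
J.~Renegar.
On the computational complexity and geometry of the first-order theory of the reals, Part~I.
\emph{J. Symbolic Comput.} 13, 255--299, 1992.

\bibitem{SC}
N.~Schuch and J.~I. Cirac.
Matrix product state and mean-field solutions for one-dimensional systems can be found efficiently.
\emph{Phys. Rev. A} 82, 012314, 2010.

\bibitem{SCV}
N.~Schuch, I.~Cirac, and F.~Verstraete.
Computational difficulty of finding matrix product ground states.
\emph{Phys. Rev. Lett.} 100, 250501, 2008.

\end{thebibliography}

\end{document}
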